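# The Cost of a Small Penalty Parameter in Nondifferentiable Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to find an almost feasible, almost stationary point of the sharp augmented Lagrangian with a prescribed penalty parameter $c\in[0,1]$. The objective and the equality constraints are Lipschitz, the constraints satisfy a uniform rank condition, and a feasible point with objective gap at most $\Delta$ is given. Stationarity is meant in Goldstein's sense, with radius $\delta$ and accuracy $\varepsilon$. The constraint residual must have norm at most $\eta$, and the norm term of the Lagrangian is centred at this residual. For small $\varepsilon$, a fixed small rank constant and $\varepsilon\Delta\le\delta\le\eta\le\Delta/500$, the complexity of randomized first-order methods, in the worst case over all numbers of variables and constraints, has the exact order
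$$\frac{\Delta}{\delta\varepsilon^3}+\frac{\Delta}{\eta\,\varepsilon^2(c+\varepsilon)^2}.$$
For $\eta=\delta$, the penalty parameter can thus be lowered to $\sqrt\varepsilon$ within the cost of unconstrained minimization, whereas Clarke's multiplier rule ($c=0$) costs $1/\varepsilon$ times more. For a single constraint, a bisection on the multiplier reduces this factor to $O(\log^2(1/\varepsilon))$.

**Key words:** Nonconvex programming; Sharp augmented Lagrangian; Multiplier rule; Subgradient method; Oracle complexity

**Mathematical Subject Classifications:** 90C26; 90C60; 49J52

## 1. Introduction

Let $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz with respect to the Euclidean norms. The problem studied here is

$$(P)\qquad \text{minimize } f_0(x)\text{ over } x\in\mathbb R^n \text{ subject to } f(x)=0 .$$

If the right-hand side is replaced by $b\in\mathbb R^m$, the sharp Lagrangian of Rockafellar and Wets (1998) takes the form

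$$L_b(x,u,c)=f_0(x)+c\|f(x)-b\|-\langle f(x)-b,u\rangle . \tag{1}$$

Gasimov (2002) based a dual subgradient method on $L_0$. His aim was to do without convexity, without differentiability and without a penalty parameter tending to infinity. The method was developed further by Burachik et al. (2006, 2010). Each of its iterations minimizes $L_0$ globally, which in the worst case takes exponentially many evaluations of the data (Nemirovski and Yudin, 1983).

If the number of evaluations is to be independent of the dimension, one has to settle for stationary points. The size of $c$ then decides how much stationarity says about $(P)$. For $c=0$ it is the multiplier rule of Clarke (1983, Theorem 6.1.1) in normal form,

$$f(x)=0,\qquad 0\in\partial\big(f_0-\langle f,u\rangle\big)(x), \tag{2}$$

where $\partial$ is the generalized gradient. For a fixed $c>0$ it may say nothing, as Example 1 shows. One therefore wants $c$ to be small, and the question is what this costs.

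For unconstrained problems the corresponding theory is well developed. Following Goldstein (1977), put
$$\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial h(z).$$
A point with $\operatorname{dist}(0,\partial_\delta h(x))\le\varepsilon$ can be found with $O(\delta^{-1}\varepsilon^{-3})$ evaluations; see Zhang et al. (2020), Davis et al. (2022) and Cutkosky et al. (2023). Randomization is necessary (Jordan et al., 2023), and Kornowski (2026) proved a matching lower bound for exact gradients.

The closest work on functional constraints is that of Grimmer and Jia (2023). They treat Lipschitz inequalities and reach the unconstrained rate for a condition in which each function has its own set $\partial_\delta$. For equalities such a separated condition is weaker than the approximate form of (2), and it too can be vacuous. Buzaglo and Kornowski (2026) treat stochastic minimization over a constraint set, and Ding and Yuan (2026) study deterministic methods under constraints. The complexity bounds for augmented Lagrangian methods of Grapiglia and Yuan (2019) and Xie and Wright (2019) require smooth data.

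The purpose of this paper is to find the exact dependence of the complexity on $c$. We work under assumptions (A1)–(A3) below and in the parameter range of Theorem 4. When the feasibility tolerance equals $\delta$, the answer is as follows.

| Penalty parameter | Optimal order of the number of evaluations |
|---|---|
| $\sqrt\varepsilon\le c\le1$ | $\Delta\,\delta^{-1}\varepsilon^{-3}$ |
| $\varepsilon\le c\le\sqrt\varepsilon$ | $\Delta\,\delta^{-1}\varepsilon^{-2}c^{-2}$ |
| $0\le c\le\varepsilon$ | $\Delta\,\delta^{-1}\varepsilon^{-4}$ |

The principal result is the lower bound in the last two rows. It holds for all randomized methods and uses problems with many constraints. To our knowledge, it is the first proof that Lipschitz equality constraints, even uniformly regular ones, raise the exponent of the complexity of Goldstein stationarity. We also show that a single constraint does not raise it.

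## 2. Stationarity

Let $\partial f$ be Clarke's generalized Jacobian, and define $\partial_\delta f$ as above. For given $\sigma\in(0,1]$ and $\Delta,\delta>0$ we assume:

- **(A1)** $f_0$ and $f$ are 1-Lipschitz.
- **(A2)** $\|A^{\top}v\|\ge\sigma\|v\|$ for all $x\in\mathbb R^n$, $A\in\partial_\delta f(x)$ and $v\in\mathbb R^m$.
- **(A3)** $f(0)=0$ and $f_0(0)-\inf P\le\Delta$.

Given $\varepsilon,\eta>0$ and $c\in[0,1]$, a pair $(x,u)$ will be called *stationary* if

$$\|f(x)\|\le\eta\quad\text{and}\quad \operatorname{dist}\big(0,\partial_\delta L_b(\cdot,u,c)(x)\big)\le\varepsilon\ \text{ for } b=f(x). \tag{3}$$

Thus $x$ is exactly feasible for a nearby right-hand side, and almost stationary for the sharp Lagrangian of that problem. For $c=0$ the centre $b$ plays no role. The difference $L_b(\cdot,u,c)-L_0(\cdot,\bar u,0)$ is $(c+\|u-\bar u\|)$-Lipschitz. Hence limits of stationary pairs as $\delta,\varepsilon,\eta,c\to0$ satisfy (2).

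A *call* at a point returns the values of $f_0$ and $f$, and their derivatives if these exist. We write

$$\mathcal N=\frac{\Delta}{\delta\varepsilon^3}+\frac{\Delta}{\eta\,\varepsilon^2(c+\varepsilon)^2}.$$

EXAMPLE 1. Disregarding normalization, let $f_0(x)=x_1$ and $f(x)=x_2-\operatorname{dist}(x_1,\delta\mathbb Z)$. The objective is strictly monotone along the feasible curve. Yet at every feasible point $\partial_\delta|f|(x)=[-1,1]^2$, so $0\in\partial_\delta L_0(\cdot,0,1)(x)$. For the equivalent objective $f_0+f$, the separated condition $0\in\partial_\delta(f_0+f)(x)-\partial_\delta f(x)$ also holds everywhere. By contrast, the elements of $\partial_\delta L_0(\cdot,u,0)(x)$ have the form $(1+us,-u)$ with $|s|\le1$, and their length is at least $1/\sqrt2$.

LEMMA 1. *Under (A1)–(A3), every $x$ lies within $\|f(x)\|/\sigma$ of a feasible point. In particular, $f_0(x)+\|f(x)\|/\sigma\ge\inf P$.*

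*Proof.* Let $0<\sigma'<\sigma$, and let $z$ minimize $\|f(\cdot)\|+\sigma'\|\cdot-x\|$. Then $\|z-x\|\le\|f(x)\|/\sigma'$. If $f(z)\ne0$, Clarke's sum and chain rules give $A\in\partial f(z)$ with $\|A^\top f(z)\|\le\sigma'\|f(z)\|$, contrary to (A2). So $z$ is feasible. Now let $\sigma'\to\sigma$. □

Both methods of Section 3 use the following search for a direction. It is a variant of the online gradient technique of Cutkosky et al. (2023).

Let $h$ be $G$-Lipschitz, let $0<\alpha\le G$, and put $T=\lceil(8G/\alpha)^2\rceil$. A *round for $h$ with accuracy $\alpha$* starts from $d_1=0$ and has at most $T$ iterations. At iteration $k$ a *test*, which may depend on the past, either interrupts the round or supplies a point $a_k$ and a number $r_k>0$ such that

$$\pi_k:=\frac{h(a_k+r_kd_k)-h(a_k)}{r_k}+\frac\alpha4\ \ge\ 0. \tag{4}$$

In the second case we draw $t_k$ uniformly from $[0,1]$ and $\omega_k$ uniformly from the ball of radius $\alpha/(16G)$, and compute
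$$g_k=\nabla h\big(a_k+r_k(t_kd_k+\omega_k)\big).$$
This gradient exists almost surely, and it is taken within $2r_k$ of $a_k$. The next direction $d_{k+1}$ is the projection of $d_k-g_k/(G\sqrt T)$ onto the unit ball. An uninterrupted round is *conclusive* if $\|T^{-1}\sum_k g_k\|\le\alpha$, and *idle* otherwise.

LEMMA 2. *A round is idle with probability at most $1/2$. Moreover $\mathbb E\sum_k\pi_k\le\alpha T/2$, where the sum is over the completed iterations.*

*Proof.* Let $\|d\|\le1$. Since the projection is nonexpansive,
$$\|d_{k+1}-d\|^2\le\|d_k-d\|^2-\frac{2\langle g_k,d_k-d\rangle}{G\sqrt T}+\frac1T .$$
Summing and maximizing over $d$, we get
$$\Big\|\sum_kg_k\Big\|+\sum_k\langle g_k,d_k\rangle\le G\sqrt T\le\alpha T/8 .$$

Suppose that the $k$th test supplies $(a_k,r_k)$. By Fubini's theorem, the conditional expectation of $\langle g_k,d_k\rangle$ is the mean of the difference quotient in (4), with $a_k$ replaced by $a_k+r_k\omega_k$. This shift changes the quotient by at most $\alpha/8$, so the conditional expectation is at least $\pi_k-3\alpha/8$. Therefore
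$$\mathbb E\Big\|\sum_kg_k\Big\|+\mathbb E\sum_k\pi_k\le\alpha T/2 .$$
Both terms are nonnegative, and Markov's inequality completes the proof. □

## 3. Finding stationary pairs

### 3.1. SUBGRADIENT METHOD

The method takes its multiplier from a quadratic penalty with a linear tail. It shortens a trial step only when the constraint values change too much.

**Initialization Step.** If $c\le\varepsilon$, replace both $c$ and $\varepsilon$ by $\varepsilon/2$. Put $x=0$ and
$$\Lambda=\frac4\sigma,\qquad w=\frac{c\eta}\Lambda,\qquad R=\min\Big\{\frac\delta2,\frac w{\sqrt\varepsilon}\Big\},\qquad \gamma=\min\Big\{\frac{\varepsilon R}4,\frac{3cw}8\Big\}.$$
Let $q(y)=\max_{0\le s\le\Lambda}\{s\|y\|-\eta s^2/(2\Lambda)\}$ and $\Phi=f_0+q\circ f$.

**Main Step 1.** Put
$$u=-\nabla q(f(x))=-\frac{\Lambda f(x)}{\max\{\eta,\|f(x)\|\}},\qquad h=L_{f(x)}(\cdot,u,c),\qquad D(z)=\|f(z)-f(x)\| .$$
Call $r\in(0,R]$ *admissible* for $d$ if $D(x+rd)\le3w/2$, and either $r=R$ or $D(x+rd)\ge w/2$.

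**2.** Run a round for $h$ with $G=\Lambda+2$, accuracy $\varepsilon$ and the following test.

- If $k>1$ and $r_{k-1}$ is admissible for $d_k$, put $r_k=r_{k-1}$.
- Otherwise make a search. Take $r_k=R$ if $D(x+Rd_k)\le w$. If not, find by bisection $r_k$ with $w\le D(x+r_kd_k)\le5w/4$.
- If $\Phi(x+r_kd_k)\le\Phi(x)-\gamma$, interrupt the round and replace $x$ by $x+r_kd_k$. Otherwise supply $a_k=x$ and $r_k$.

**3.** If the round is conclusive, stop with $(x,u)$. Otherwise return to step 1.

THEOREM 1. *Assume (A1)–(A3), $0<\varepsilon\le1$, $0\le c\le1$ and $0<\delta\le\eta\le\Delta$. The method stops almost surely with a stationary pair. The expected number of calls is $O(\sigma^{-4}\mathcal N)$, uniformly in $n$ and $m$.*

*Proof.* The replacement in the initialization changes $c$, and hence every sampled gradient, by at most $\varepsilon/2$. It changes $\mathcal N$ by a bounded factor. So it suffices to argue with the new parameters.

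We first verify (4). The gradient of $q$ is Lipschitz with constant $\Lambda/\eta=c/w$. Hence, for all $z$,

$$h(z)-h(x)\ \ge\ \Phi(z)-\Phi(x)+cD(z)\Big(1-\frac{D(z)}{2w}\Big). \tag{5}$$

Take $z=x+r_kd_k$ in an iteration that is not interrupted. If $r_k=R$, the right-hand side is at least $-\gamma\ge-\varepsilon r_k/4$. Otherwise $w/2\le D(z)\le3w/2$, and it is at least $-\gamma+3cw/8\ge0$.

All gradients are taken within $2R\le\delta$ of $x$, so a conclusive round proves the second condition in (3). If $\|f(x)\|>\eta$, then $\|u\|=\Lambda$. By (A1) and (A2), the average of the $g_k$ then has norm at least $\sigma\Lambda-1-c\ge2$, and the round cannot be conclusive. This proves the first condition.

Next we count the calls in one round. A search takes $O(\log(2/\varepsilon))$ calls, because $R/w\le\varepsilon^{-1/2}$. Also
$$R\|d_{k+1}-d_k\|\le R\varepsilon/8\le w\sqrt\varepsilon/8 .$$
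A step found by a search therefore stays admissible for the next $\lfloor2/\sqrt\varepsilon\rfloor$ iterations. Since $\sqrt\varepsilon\log(2/\varepsilon)$ is bounded, a round takes $O(T)=O(\sigma^{-2}\varepsilon^{-2})$ calls.

Finally, the choice $s=1/\sigma$ gives $q(y)\ge(\|y\|-\eta)/\sigma$. By Lemma 1, $\Phi(0)-\inf\Phi\le2\Delta/\sigma$. Thus at most $2\Delta/(\sigma\gamma)$ rounds are interrupted, and by Lemma 2 the expected number of rounds is at most $2+4\Delta/(\sigma\gamma)$. From $c\sqrt\varepsilon\ge\min\{\varepsilon,c^2\}$ and $\eta\ge\delta$ we obtain $\gamma\ge\min\{\varepsilon\delta,c^2\eta\}/(4\Lambda)$. The bound follows. □

### 3.2. COMBINATION WITH BISECTION FOR ONE CONSTRAINT

Let $m=1$ and $c=0$, and write $h_u=f_0-uf$. We look for a multiplier $u$ at which $h_u$ has two descent segments, ending on opposite sides of the constraint. We then push the whole broken line downhill, as in the deformation argument for a mountain pass (Ambrosetti and Rabinowitz, 1973). The deformed line must still cross the feasible set.

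**Initialization Step.** Put $x=0$ and
$$r=\delta/3,\qquad e=\varepsilon/100,\qquad\Lambda=6/\sigma,\qquad G=\Lambda+1,\qquad M=\lceil\log_2(G/e)\rceil .$$
The inequality $|f(x)|\le er/\Lambda$ will be maintained. Idle rounds are repeated, and a conclusive round for $h_u$ stops the method with $(x,u)$.

The following *subproblem* is solved for several $u\in[-\Lambda,\Lambda]$. Run rounds for $h_u$ with accuracy $\varepsilon$. To test a direction $d$, put $\varphi(t)=(h_u(x+trd)-h_u(x))/r$.

- If $\varphi(1)>-\varepsilon/8$, supply $(x,r)$.
- Otherwise, for $j=1,\dots,M$ in turn, evaluate $\varphi$ at the odd multiples $t$ of $2^{-j}$ in $(0,1)$. As soon as $\varphi(t)>je/M$, supply $\big(x+(t-2^{-j})rd,\ 2^{-j}r\big)$.
- If this never happens, interrupt the round and return $d$.

Since $\varphi$ is $G$-Lipschitz, a returned direction satisfies

$$\varphi(1)\le-\varepsilon/8,\qquad\varphi\le2e\ \text{ on }[0,1]. \tag{6}$$

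For $u=\pm\Lambda$ we use accuracy $4$ instead, and begin the test by supplying $(x,r)$ if $\pm(f(x+rd)-f(x))<0$.

**Main Step 1.** Solve the subproblem for $u_\pm=\pm\Lambda$. This gives directions $d_\pm$ with

$$f(x+rd_-)\le f(x)\le f(x+rd_+). \tag{7}$$

While $u_+-u_->e$, solve it for the midpoint, and replace one of the pairs $(u_\pm,d_\pm)$ so that (7) is preserved. Then put $u=u_+$.

**2.** Run rounds for $h_u$ with accuracy $\varepsilon$. To test $d$, consider the broken line with successive vertices
$$x+rd_-,\quad x+rd_-+rd,\quad x+rd,\quad x+rd_++rd,\quad x+rd_+ .$$
Find on it a point $z$ with $|f(z)|\le er/\Lambda$. By (7), either an end is such a point, or $f$ has opposite signs at the ends and bisection applies.

If $f_0(z)\le f_0(x)-er$, interrupt the round, replace $x$ by $z$ and return to step 1. Otherwise write $z=a+r'd$, where either $r'=r$ and $a$ lies on one of the segments $[x,x+rd_\pm]$, or $a=x+rd_\pm$ and $0\le r'\le r$. Supply $(a,r')$.

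THEOREM 2. *Assume (A1)–(A3), $m=1$, $c=0$, $0<\varepsilon\le1$ and $0<\delta\le\min\{\eta,\Delta\}$. The method stops almost surely with a stationary pair. The expected number of calls is $O(\Delta\delta^{-1}\varepsilon^{-3}\log^2(2/\varepsilon))$, with a constant depending only on $\sigma$.*

*Proof.* All gradients are taken within $3r=\delta$ of $x$. A conclusive round with accuracy $\varepsilon$ therefore gives a stationary pair. A round with $u=\pm\Lambda$ and accuracy $4$ is never conclusive, since the average gradient has norm at least $\sigma\Lambda-1=5$.

Consider the subproblem. The additional test for $u=\pm\Lambda$ supplies a segment with difference quotient at least $-1$, so (4) holds. Condition (4) is also clear if $\varphi(1)>-\varepsilon/8$. If a segment is supplied at level $j$, then $\varphi\le(j-1)e/M$ at its left end, so $\pi_k\ge2^je/M$. That test has used at most $2^j\le M\pi_k/e$ calls. An interrupting test uses $2^M=O(1/\varepsilon)$ calls. By the two assertions of Lemma 2, a subproblem takes $O(M\varepsilon^{-2})$ calls in expectation. Step 1 solves $O(M)$ subproblems.

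In step 2, (6) and $u_+-u_-\le e$ show that $h_u-h_u(x)$ is at most $3er$ on both segments $[x,x+rd_\pm]$, and at most $-11er$ at $x+rd_\pm$. If the test does not interrupt, then
$$h_u(z)-h_u(x)>-er-\Lambda\big(|f(z)|+|f(x)|\big)\ge-3er .$$
If $r'=r$, this gives $h_u(z)-h_u(a)\ge-6er\ge-\varepsilon r/4$. If $a=x+rd_\pm$, it gives $h_u(z)-h_u(a)>0$, and in particular $r'>0$. So (4) holds. Each test takes $O(M)$ calls, and step 2 takes $O(M\varepsilon^{-2})$ calls in expectation.

By Lemma 1, $f_0(x)\ge\inf P-er$ throughout. Hence $x$ is replaced at most $1+\Delta/(er)$ times, and the bound follows. □

## 4. Lower bounds

The next theorem shows that for general $m$ the bound of Theorem 1 cannot be improved. The methods considered may know $n$ and $m$, call at arbitrary points and return arbitrary pairs.

THEOREM 3. *There is an absolute constant $C_0>0$ with the following property. Let $\sigma\le1/120$, $0<\varepsilon\le10^{-6}$, $0\le c\le1$ and $0<\delta\le\eta\le\Delta/500$. Suppose that a randomized method makes at most $Q$ calls and returns a stationary pair with probability at least $1/2$, for all $n,m$ and every problem satisfying (A1)–(A3).*

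*(a) If $c\le1/4$ and $\eta\ge\varepsilon^2\Delta$, then $Q\ge C_0\Delta/(\eta\varepsilon^2(c+\varepsilon)^2)$.*

*(b) If $\delta\ge\varepsilon\Delta$, then $Q\ge C_0\Delta/(\delta\varepsilon^3)$.*

Part (b) is an unconstrained bound of the kind proved by Kornowski (2026). We include a proof so that both parts refer to the same model. Chains, random rotations and the bounding of queries by a projection are standard devices; see Nemirovski and Yudin (1983) and Carmon et al. (2020).

The new element in (a) is a chain that passes alternately through the variables and the constraints. Raising the $j$th block of variables lowers the objective but violates the $(j+1)$st constraint. A multiplier large enough to stop this move makes the next move profitable. The $(j+1)$st constraint cannot be told apart from a large number of linear constraints until the $j$th block has been found, and finding a block takes about $\varepsilon^{-2}$ calls.

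The notation of this section is independent of that of Section 3.

### 4.1. CONSTRUCTION

Fix $0<p\le1/8$, $0\le c\le1/4$ and an integer $1\le K\le p^{-2}$. Put
$$B=2(c+p),\qquad I=\lfloor B^{-2}\rfloor,\qquad J=IK,\qquad \ell=5+84/p .$$
The chain has $J$ links, arranged in $K$ groups of $I$. Choose $N$ so that $N/3$ is an odd integer in $[p^{-2},p^{-2}+2]$, and put
$$\kappa=\frac1{100J},\qquad\theta=\frac{p\kappa}{1000J},\qquad\nu=\frac{\theta}{10N^{3/2}} .$$

For $\xi\in\mathbb R^N$, sort the numbers $\xi_i+4\nu i$. Let $s(\xi)$ be $\sqrt N$ times the mean of their middle third, and let $\mu(\xi)$ be $\sqrt N$ times their median. Writing $[\,\cdot\,]_a$ for truncation to $[-a,a]$, define
$$\rho=[s]_{2\theta}+[\mu-s]_\theta .$$
The function $s$ is $\sqrt3$-Lipschitz, $\rho$ is $(\sqrt N+2\sqrt3)$-Lipschitz, and $|\rho|\le3\theta$. To *raise* $\xi$ means to move it along the unit vector $(1,\dots,1)/\sqrt N$. This increases $s$ and $\mu$ at unit rate. It therefore increases $\rho$ at rate $1$ where $|s|<2\theta$, and at rate $0$ where $|s|>2\theta$.

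LEMMA 3. *Let $\xi^0$ vanish outside a set $E$ of at most $N/3$ indices. On the cube $\|\xi-\xi^0\|_\infty<\nu$ we have $0<s<\theta$. On this cube $\rho$ depends only on the coordinates in $E$ and on at most one further coordinate, whose index is determined by $E$ and $\xi^0$.*

*Proof.* For $i\notin E$, the numbers $\xi_i+4\nu i$ lie in $(0,5N\nu)$. There are at most $N/3$ other numbers, so the middle third lies in this interval too. Thus $s,\mu\in(0,\theta/2)$ and $\rho=\mu$.

Let $a$ be the median at $\xi^0$. On the cube the median differs from $a$ by less than $\nu$. At most one index satisfies $|4\nu i-a|<2\nu$. For every other $i\notin E$, the number $\xi_i+4\nu i$ differs from $a$ by more than $\nu$. It stays strictly on one side of the median, so varying it does not change the median. □

Let $e_j$ $(1\le j\le J)$ and $e_{j,i}$ $(0\le j\le J,\ 1\le i\le N)$ together form an orthonormal system in $\mathbb R^m$. The variable is $x=(\zeta,t)$, where $\zeta=(z,w)$ and $z,w,t\in\mathbb R^m$. The $j$th *block* is $\xi_j=(\langle e_{j,i},w\rangle)_{i\le N}$. Put
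$$y_j=\langle e_j,z\rangle,\qquad s_j=s(\xi_j),\qquad\rho_j=\rho(\xi_j).$$
For $0\le j<J$, let $\ell_j=\ell$ if $I$ divides $j$, and $\ell_j=\theta$ otherwise. Define
$$r_j=(s_j-\ell_j)_+,\qquad \chi_j=\min\Big\{1,\Big(\max_{i>j}y_i/\kappa-1\Big)_+\Big\}\quad(0\le j<J),\qquad\chi_J=0,$$
$$\tau_0=s_0,\qquad\tau_k=\max\{s_{kI},\theta\}\quad(1\le k\le K),$$
$$W_k=B\sum_{j=(k-1)I}^{kI-1}r_j-\frac p2(\tau_k-3)_+-\frac p2\max_{0\le i<k}(\ell-2-\tau_i)_+\quad(1\le k\le K).$$
Now let

$$g(\zeta)=-z+\sum_{j=1}^J\Big[r_{j-1}+(y_j-2\kappa)_++(4\theta\chi_j-\theta-s_j)_+\Big]e_j, \tag{8}$$

$$\psi(\zeta)=-\max_kW_k-p\sum_{k=0}^K\min\{\tau_k,\ell\}-p\sum_{j=1}^J(\chi_{j-1}-\chi_j)\rho_j . \tag{9}$$

The objective and the constraint mapping are
$$F_0(x)=\psi(\zeta)+10\|t\|,\qquad F(x)=t-g(\zeta).$$

We record some elementary estimates. The weights $\chi_{j-1}-\chi_j$ are nonnegative, their sum is at most $1$, and each $\chi_j$ is $\kappa^{-1}$-Lipschitz. We also have $B\sqrt I\le1$, $p\sqrt K\le1$ and $p\sqrt N<1.8$. The three terms in (9) therefore have Lipschitz constants at most $2$, $2$ and $3$. So $\psi$ is 7-Lipschitz. Similarly, $g$ is 5-Lipschitz.

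Let $z^\perp$ be the component of $z$ orthogonal to $e_1,\dots,e_J$, and put
$$\hat g=-z^\perp+\sum_{j=1}^J\big[r_{j-1}+(-y_j)_++(-s_j)_+\big]e_j .$$
Then

$$\|g-\hat g\|\le(2\kappa+3\theta)\sqrt J\le0.1,\qquad \|(r_j)_j\|\le\|\hat g\| . \tag{10}$$

Together with $W_k\le\|(r_j)_j\|$, $p\ell<84.7$ and Lemma 3, this gives

$$\psi+\|g\|\ge-85(K+1),\qquad\psi(0)\le43,\qquad g(0)=0 . \tag{11}$$

### 4.2. ABSENCE OF STATIONARY PAIRS

We say that $(F_0,F)$ has *margin $\gamma$* at $x$ if for every $u\in\mathbb R^m$ there is $d$ with $\|d\|\le1$ such that

$$\big\langle\nabla F_0(x')-\nabla F(x')^\top v,\ d\big\rangle\le-\gamma \tag{12}$$

for almost all $x'$ with $\|x'-x\|<1/2$, and all $v$ with $\|v-u\|\le c$.

The derivative of $c\|F-b\|$ along $d$ is at most $c\|\nabla F\,d\|$. Maximizing over $v$ in (12), we see that the sharp Lagrangian, with any centre $b$, has derivative at most $-\gamma$ along $d$ almost everywhere in this ball. Hence all elements of its Goldstein subdifferential at $x$, for any radius below $1/2$, have norm at least $\gamma$.

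LEMMA 4. *If $\|F(x)\|\le1/2$ and $\tau_K<2$ at $x$, then $(F_0,F)$ has margin $p/4$ at $x$.*

*Proof.* By the *rate* we mean the directional derivative at $x'$ of
$$F_0-\langle F,v\rangle=\psi+\langle g,v\rangle+10\|t\|-\langle t,v\rangle .$$
Primes denote values at $x'$, and null sets of points $x'$ are ignored. Note that $\|(s_j'-s_j)_j\|<\sqrt3/2<1$.

If $\|u\|>11$, move $t$ along $u/\|u\|$. The rate is at most $10-11+c\le-3/4$. From now on let $\|u\|\le11$, so that $\|v\|\le12$. The variation of the functions $\chi_j$ then contributes to the rate at most

$$\big(48\theta\sqrt J+6p\theta J\big)/\kappa\le p/20 \tag{13}$$

per unit length of the direction. We may therefore compute with the $\chi_j$ frozen, and add this error afterwards.

*Case 1: $\|\hat g\|\ge40$ at $x$.* We choose a direction that shrinks $g$ and $t$ together. All its coefficients are evaluated at $x$:

- $z$ moves with velocity $-z^\perp+\sum_j(-y_j)_+e_j$;
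- block $j$ is raised with speed $(-s_j)_+-r_j$, where the first term is omitted for $j=0$ and the second for $j=J$;
- $t$ moves with velocity $-t$.

The $\zeta$-part of this direction has length at most $\|\hat g\|$. Since $\|t-\hat g\|\le0.6$, its total length is at most $3\|\hat g\|$.

The coordinate $\langle g,e_j\rangle$ is the sum of
$$r_{j-1},\qquad-\min\{y_j,2\kappa\},\qquad(4\theta\chi_j-\theta-s_j)_+ .$$
Inspecting the two sides of each kink shows that the derivatives of these terms at $x'$ are $-r_{j-1}$, $-(-y_j)_+$ and $-(-s_j)_+$, with errors at most
$$|s'_{j-1}-s_{j-1}|,\qquad|y'_j-y_j|,\qquad|s'_j-s_j|+3\theta,$$
respectively. For example, if $r_{j-1}>0$ but the first term is flat at $x'$, then $r_{j-1}\le s_{j-1}-s'_{j-1}$.

So the derivative of $g$ is within $2.3$ of $-\hat g$, and the derivative of $F$ has norm at most $3$. The derivative of $\|t\|$ is at most $1-\|t\|\le2-\|\hat g\|$. The rate is thus at most
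$$7\|\hat g\|+10(2-\|\hat g\|)+36+\frac p{20}\|\hat g\|\le-\frac32\|\hat g\| .$$
After normalizing the direction we obtain (12) with $\gamma=1/2$.

In the remaining cases $\|\hat g\|<40$. Let $k$ be the least index with $\tau_k<\ell-1$ at $x$. It exists because $\tau_K<2$.

*Case 2: $k=0$ or $\tau_k\ge2$.* Raise block $kI$. In the ball we have $\tau_k'<\ell$, and also $\tau_k'>1$ if $k\ge1$. Hence $g$ and the last sum in (9) do not change. The middle term of (9) has derivative $-p$, and each of $W_1,\dots,W_K$ has derivative at least $-p/2$. The rate is at most $-p/2$.

*Case 3: $k\ge1$ and $\tau_k<2$.* In the ball, $\tau_i'>\ell-2$ for $i<k$, and $\tau_k'<3$. The last two terms of $W_k$ vanish there, so $W_k\ge0$. By (10), every other $W_i$ is at most $41-\frac p2(\ell-5)=-1$. Hence, throughout the ball,
$$\max_iW_i=B\sum_{j=(k-1)I}^{kI-1}r_j .$$

Write $u_j=\langle u,e_j\rangle$ and $v_j=\langle v,e_j\rangle$. Let $j$ be the least index in $[(k-1)I,kI]$ such that $j=kI$ or $u_{j+1}\le c+p$. Then

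$$v_{j+1}\le B-p\ \text{ if } j<kI,\qquad\qquad v_j>p\ \text{ if } j>(k-1)I. \tag{14}$$

If $j=(k-1)I$, raise block $j$. Here $s_j'>\ell-2$. The rate is $-p$ where $s_j'<\ell$, and it is $v_{j+1}-B\le-p$ where $s_j'>\ell$.

If $j>(k-1)I$, raise block $j$ and increase $y_j$, both at unit speed. With the $\chi_i$ frozen, the rate is
$$-v_j\mathbf 1_{\{y_j'<2\kappa\}}-v_j\mathbf 1_{\{s_j'<4\theta\chi_j'-\theta\}}-\beta\,\mathbf 1_{\{s_j'>\theta\}}-p(\chi'_{j-1}-\chi'_j)\mathbf 1_{\{|s_j'|<2\theta\}},$$
where $\beta=B-v_{j+1}$ if $j<kI$, and $\beta=p$ if $j=kI$. By (14) all four terms are nonpositive, and each of the first three is either zero or at most $-p$.

Suppose the first three vanish. Then $y_j'\ge2\kappa$, so $\chi'_{j-1}=1$. Also $4\theta\chi_j'-\theta\le s_j'\le\theta$, so $\chi_j'\le1/2$ and $|s_j'|\le\theta$. The fourth term is then at most $-p/2$. After normalization and (13), the rate is at most $-p/(2\sqrt2)+p/20\le-p/4$. □

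We next modify the problem far from the origin, so that distant calls are useless. Let $\Pi$ be the projection of $\mathbb R^{2m}$ onto the ball of radius $2D$, and put
$$\tilde F_0(x)=\psi(\Pi\zeta)+10\|t\|+100(\|\zeta\|-D)_+,\qquad\tilde F(x)=t-g(\Pi\zeta).$$

LEMMA 5. *There is $D\ge20$, independent of $m$ and of the orthonormal system, such that $(\tilde F_0,\tilde F)$ has margin $p/120$ at every $x$ with $\|\tilde F(x)\|\le1/2$ and $\tau_K(\Pi\zeta)<2$.*

*Proof.* The case $\|u\|>11$ is treated as before, so let $\|v\|\le12$. If $\|\zeta\|\le D-1$, Lemma 4 applies unchanged. If $\|\zeta\|\ge D+1$, move $\zeta$ along $-\zeta/\|\zeta\|$. The rate is at most $7+12\cdot5-95<-1$.

Suppose that $D-1<\|\zeta\|<D+1$. Then $\Pi\zeta'=\zeta'$ throughout the ball. Both $\psi$ and the coefficients in (8) are fixed piecewise affine functions of $(y_j)$ and $(\xi_j)$, with finitely many pieces. Hence
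$$\langle\nabla\psi(\zeta'),\zeta\rangle-\psi(\zeta)\qquad\text{and}\qquad\nabla g(\zeta')\zeta-g(\zeta)$$
are bounded independently of $D$, $m$ and the orthonormal system. The derivative of $F_0-\langle F,v\rangle$ at $x'$ along $x$ thus differs by a bounded amount from $F_0(x)-\langle F(x),v\rangle$. By (11) and $\|F(x)\|\le1/2$, this derivative is at least $-C$, where $C$ has the same independence.

Take $D=\max\{20,16C/p\}$ and the direction $d-2x/D$, with $d$ from Lemma 4. Along it $F_0-\langle F,v\rangle$ has derivative at most $-p/4+p/8$. The function $\|\zeta\|$ has derivative at most $1-2(D-2)/D\le0$, so the added term does not increase. Finally $\|t\|\le5\|\zeta\|+1/2$, so $\|x\|\le7D$ and the direction has length at most $15$. □

### 4.3. THE NUMBER OF CALLS

LEMMA 6. *Let $m$ be sufficiently large, and choose the orthonormal system uniformly at random. A method that makes fewer than $JN/3$ calls to $(\tilde F_0,\tilde F)$ returns, with probability at least $3/4$, a point with $s_J(\Pi\zeta)<\theta$.*

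*Proof.* We simulate the answers, disclosing the vectors gradually. In state $(j,E)$, where $|E|<N/3$, the disclosed vectors are $e_1,\dots,e_j$, all vectors of the blocks $0,\dots,j-1$, and the $e_{j,i}$ with $i\in E$. The initial state is $(1,\emptyset)$.

At a call, let $\xi^0$ consist of the coordinates of block $j$ of $\Pi\zeta$ on $E$, and of zeros elsewhere. Disclose the further index given by Lemma 3, or the first index outside $E$ if there is none, and add it to $E$. Answer the call using the formulas for $\tilde F_0$ and $\tilde F$ with all undisclosed vectors replaced by zero. If now $|E|=N/3$, pass to state $(j+1,\emptyset)$. With fewer than $JN/3$ calls, we always have $j\le J$.

Call a point *good* if all coordinates of $\Pi\zeta$ along the vectors still undisclosed when it was chosen are less than $\nu$ in absolute value. Near a good point, $y_i<\kappa$ for $i>j$, and Lemma 3 gives $0<s_i<\theta$ for $i\ge j$. Consequently:

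- $\chi_i=0$ and $r_i=0$ for $i\ge j$, while the other $\chi_i$ involve only disclosed vectors;
- $\tau_k=\theta$ whenever $kI\ge j$;
- in (8), the brackets with index above $j$ vanish, and so does the last term of the $j$th bracket;
- in (9), the $\rho_i$ with $i>j$ have weight zero, and $\rho_j$ involves only the enlarged set $E$.

The same statements hold when the undisclosed vectors are replaced by zero. So the simulated and the true functions agree in a neighbourhood of every good point. If all calls and the output of the simulation are good, the simulation coincides with the true run, and $s_J<\theta$ at the output.

In the simulation, each point and each choice of the next index is a function of the method's random seed and of the vectors disclosed so far. Given these, the remaining vectors are uniformly distributed among the orthonormal systems in the orthogonal complement of the disclosed ones. Let $V=J+(J+1)N$ be the total number of vectors. Since $\|\Pi\zeta\|\le2D$, each undisclosed coordinate has conditional second moment at most $4D^2/(m-V)$. By Chebyshev's inequality, some point fails to be good with probability at most
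$$\frac{4D^2\,JN\,V}{\nu^2(m-V)} .$$
This is at most $1/4$ for large $m$. □

*Proof of Theorem 3.* (a) Put $p=15000\varepsilon$, $K=\lfloor\min\{\Delta/(500\eta),p^{-2}\}\rfloor$ and $\lambda=240\eta$. Define

$$f_0(x)=\frac\lambda{120}\tilde F_0(x/\lambda),\qquad f(x)=\frac\lambda{120}\tilde F(x/\lambda). \tag{15}$$

Both $\tilde F_0$ and $\tilde F$ are 120-Lipschitz, so (A1) holds. The $t$-block of every Jacobian of $f$ is the identity divided by $120$, so (A2) holds. By (11), $f(0)=0$ and $f_0(0)-\inf P\le2\eta\cdot250K\le\Delta$, which is (A3).

The condition $\|f(x)\|\le\eta$ means that $\|\tilde F(x/\lambda)\|\le1/2$. Moreover $\delta/\lambda<1/2$ and $p/120^2>\varepsilon$. By Lemma 5, a point whose rescaled image has $s_J(\Pi\zeta)<\theta$ belongs to no stationary pair. If $Q<JN/3$, Lemma 6 shows that the method succeeds with probability at most $1/4$ for some orthonormal system. Therefore
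$$Q\ge JN/3\ge IKp^{-2}.$$
Here $I\ge\frac18(c+p)^{-2}$. Since $\varepsilon^2\Delta\le\eta\le\Delta/500$, the number $K$ is at least an absolute constant times $\Delta/\eta$. This proves (a).

(b) Keep $p$ and $N$, put $J=\lfloor\min\{\Delta/(14p\delta),p^{-2}\}\rfloor$, and define $\kappa,\theta,\nu$ as before. Let $g=0$, use $y_j=s_{j-1}$ in the definition of the $\chi_i$, and replace (9) by
$$\psi=-p\min\{s_0,3\}+p\sum_{j=1}^J\Big[(4\theta\chi_j-\theta-s_j)_+-\min\{\max\{s_j,\theta\},3\}-(\chi_{j-1}-\chi_j)\rho_j\Big].$$
This function is piecewise affine and 7-Lipschitz, and $\psi(0)-\inf\psi\le7pJ$.

At a point with $s_J<2$, raise the first block $j$ with $s_j<2$. In the ball of radius $1/2$ we have $s_j'<3$, and also $\chi'_{j-1}=1$ if $j\ge1$. As in Case 3, the derivative of $\psi$ with frozen $\chi_i$ is at most $-p/2$, and the variation of the $\chi_i$ adds at most $p/20$. So the conclusion of Lemma 4 holds, with $s_J$ in place of $\tau_K$.

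The proof of Lemma 5 applies as it stands. For $t=0$ and $u=0$ it gives a direction with no $t$-component. The sharp Lagrangian is now a function of $\zeta$ plus a function of $t$, so the same direction serves for all $t$, $u$ and $c$. The proof of Lemma 6 also applies, because near a good point $y_i=s_{i-1}<\theta<\kappa$ for $i>j$.

Use (15) with $\lambda=240\delta$. The objective gap is at most $14pJ\delta\le\Delta$, and we obtain $Q\ge Jp^{-2}$. Since $\varepsilon\Delta\le\delta\le\Delta/500$, the number $J$ is at least an absolute constant times $\Delta/(\delta\varepsilon)$. This proves (b). □

## 5. Summary of the results

THEOREM 4. *Fix $\sigma\in(0,1/120]$. Let $0<\varepsilon\le10^{-6}$, $0\le c\le1$ and $\varepsilon\Delta\le\delta\le\eta\le\Delta/500$. Consider randomized methods that find a stationary pair with probability at least $1/2$, for all $n,m$ and all problems satisfying (A1)–(A3). The least worst-case number of calls of such a method is*
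$$\Theta\left(\frac{\Delta}{\delta\varepsilon^3}+\frac{\Delta}{\eta\,\varepsilon^2(c+\varepsilon)^2}\right),$$
*with constants depending only on $\sigma$.*

*Proof.* The upper bound follows from Theorem 1 and Markov's inequality. For $c\le1/4$, the lower bound follows from the two parts of Theorem 3. For $c>1/4$, the second term is smaller than the first, and part (b) suffices. □

REMARK 1. At termination, the multiplier of Section 3.1 is the classical estimate $-\Lambda f(x)/\eta$ of the quadratic penalty method. In the setting of Theorem 4, no rule for updating multipliers improves on it by more than a constant factor in the worst case. Theorem 2 shows that for one constraint a dual search does beat the general bound.

REMARK 2. The proof of Theorem 3 remains valid if a call returns any information determined by $f_0$ and $f$ in an arbitrarily small neighbourhood of the point. It also allows any centre $b$ in (3), including $b=0$. Theorem 1, on the other hand, uses the centre $b=f(x)$. Changing the centre alters gradients by at most $2c$, so for $c\le\varepsilon/4$ Theorem 4 holds for $L_0$ as well. For larger $c$ we claim only the lower bound for $L_0$.

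REMARK 3. The number of constraints in Theorem 3 grows as $\varepsilon\to0$. For $c=0$, $\eta=\delta$ and a fixed $m\ge2$, the results above do not determine the optimal exponent of $1/\varepsilon$.
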